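\documentclass[letterpaper,12pt,journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\alg}{\texttt{DATA-DRIVEN PRONTO}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\pro}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\xinit}{x_{\mathrm{init}}}
\newcommand{\done}{\hfill$\square$}

\title{\bf A Short Descent Proof of Local Practical Convergence for \alg}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of the convergence theorem for \alg, the
model-free optimal control algorithm of Borghesi, Sforni, and Notarstefano. The
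setting is theirs: $C^2$ dynamics, cost and tracking controller, a positive
definite cost Hessian, and uniformly well-conditioned data. For small stepsize
and dither, iterates started near an isolated local minimum eventually remain in
a ball about it whose radius vanishes with the dither amplitude. Here
``isolated'' means that no other stationary trajectory is nearby, and the entry
time depends on the stepsize and on the dither amplitude. We use the cost itself
as a Lyapunov function, so that only linear algebra, Taylor's formula and
compactness are needed. The second-order sufficient condition invoked in the
original proof is not required. Three scalar examples show that the conventions
on isolation, conditioning and entry time cannot be dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many numerical methods for nonlinear optimal control improve a trajectory by
solving a linear-quadratic (LQ) approximation of the problem. In \texttt{PRONTO}
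\cite{hauser}, the LQ step is followed by a closed-loop integration that restores
feasibility; see \cite{gopronto} for the discrete-time setting. When no model is
available, the Jacobians in the LQ problem must be estimated. Borghesi, Sforni,
and Notarstefano \cite{bsn} estimate them by least squares from dithered
closed-loop experiments. Their main theorem says that the resulting algorithm,
\alg, locally approaches an isolated minimum up to an error determined by the
dither amplitude. Our subject is the proof of that theorem. We first review the
two areas from which our argument takes its ideas.

\subsubsection*{Optimization with estimated linearizations}
The LQ step is a Gauss--Newton step in the input variables \cite{roulet}, and it
is a descent direction when the cost Hessian is positive definite (see, e.g.,
\cite{abhijeet}). Iterative LQ methods with Jacobians estimated from samples are
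developed in \cite{d2c}. In \cite{pfrommer}, a related gradient scheme with
learned local linear models is shown to find approximately stationary policies.
In derivative-free optimization, it is classical that a linear model fitted on a
well-conditioned sample has a gradient error of the order of the sampling radius
\cite{conn,berahas}. Our identification estimate is a vector-valued form of that
bound.

\subsubsection*{Robustness of descent methods}
Estimating the cost decrease by Taylor's formula is the textbook approach to
gradient methods \cite{bertsekas}. Sontag \cite{sontag} uses the cost as a
Lyapunov function to prove input-to-state stability of perturbed gradient flows
and of steepest descent. Cui, Jiang, Sontag, and Braatz \cite{cui} treat perturbed
gradient descent, building on the discrete-time theory of Jiang and Wang
\cite{jiangwang}. These works are the closest to ours in method. Our comparison
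function is constructed as in \cite[Prop.~2.6]{sontag}, and our separation of
large and small descent directions follows \cite{jiangwang,cui}. We prove what we
need directly, without invoking their theorems.

\subsubsection*{Article Contribution}
The contribution is an elementary proof of \cite[Thm.~1]{bsn}, with the statement
made precise as in Remarks~\ref{rem:isolated}--\ref{rem:N}. The original analysis
has six lemmas and relies on three external results: a local convergence theorem
for Newton-type constrained optimization, an ultimate boundedness theorem for
perturbed discrete-time systems, and a sensitivity theorem for parametric
programs. We keep its idea of comparing the data-driven direction with the exact
one, but insert this comparison directly into a Taylor expansion of the cost. As
a result:
i) two short lemmas suffice, and the three external results are not needed;
ii) exponential stability of model-based \texttt{PRONTO} is never used, so the
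minimum may be degenerate as long as it is an isolated stationary point;
iii) the entry time is explicit, and the ultimate bound depends neither on the
stepsize nor on the number of experiments.

Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:algorithm} recalls
the algorithm and states the theorem. Section~\ref{sec:analysis} states the two
lemmas and derives the theorem from them. The examples in
Section~\ref{sec:examples} concern the formulation of the theorem and play no role
in its proof. Section~\ref{sec:conclusions} concludes, and the Appendix proves the
lemmas.

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the
Frobenius norm, and $\Ball_r(\eta)$ for the open ball with center $\eta$ and radius
$r$. The pseudoinverse of $D$ is $D^\dagger$. The spectral condition number is
$\kappa(\cdot)$, with value $+\infty$ at singular matrices. A prime denotes a
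Jacobian, and gradients are column vectors.

\section{Problem Setup and Preliminaries}\label{sec:setup}

We recall the problem studied in \cite{bsn} and the two ingredients of
\texttt{PRONTO}.

\subsection{The optimal control problem}

Fix a horizon $T$ and consider the system
\begin{equation}\label{eq:dyn}
x_{t+1}=f(x_t,u_t),\qquad x_0=\xinit,\qquad t=0,\ldots,T-1,
\end{equation}
with $x_t\in\R^n$ and $u_t\in\R^m$. Let $\bx=(x_0,\ldots,x_T)$,
$\bu=(u_0,\ldots,u_{T-1})$ and $s=n(T+1)+mT$. The pairs $\eta=(\bx,\bu)$ that
satisfy \eqref{eq:dyn} are the \emph{trajectories}, and they form the set
$\Tr\subset\R^s$. The problem is
\begin{equation}\label{eq:ocp}
\min_{\eta\in\Tr}\ \ell(\eta),\qquad
\ell(\eta)\coloneqq\sum_{t=0}^{T-1}\ell_t(x_t,u_t)+\ell_T(x_T).
\end{equation}

\begin{assumption}[Smoothness]\label{as:smooth}
Both $f$ and $\ell$ are of class $C^2$.
\end{assumption}

\begin{assumption}[Cost curvature]\label{as:hessian}
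The matrix $\nabla^2\ell$ is positive definite at every point of $\R^s$.
\end{assumption}

Let $\Phi(\bu)$ be the trajectory with input $\bu$, and let
$J\coloneqq\ell\circ\Phi$. The map $\Phi$ is $C^2$, and its image $\Tr$ is closed.

\begin{definition}[Isolated local minimum]\label{def:isolated}
A trajectory $(\bx,\bu)$ is \emph{stationary} if $\nabla J(\bu)=0$. A local minimum
of \eqref{eq:ocp} is \emph{isolated} if it has a neighbourhood that contains no
other stationary trajectory.
\end{definition}

Every local minimum is stationary. From now on, $\eta^\star=(\bx^\star,\bu^\star)$
is a fixed isolated local minimum.

\begin{remark}[On isolation]\label{rem:isolated}
The word ``isolated'' is not defined in \cite{bsn}, but the proof of Lemma~1 there
invokes the second-order sufficient condition, which amounts to
$\nabla^2J(\bu^\star)>0$. This condition implies Definition~\ref{def:isolated}, by
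the inverse function theorem applied to $\nabla J$. Excluding only other local
minima is not enough for a bound that vanishes with the dither
(Section~\ref{ex:isolated}).
\end{remark}

\subsection{The projection operator and the LQ direction}

Given a reference $\xi=(\bm\alpha,\bm\mu)\in\R^s$ and a tracking controller $\pi$,
let $\pro(\xi)\in\Tr$ be the solution of \eqref{eq:dyn} under the feedback
$u_t=\pi(\alpha_t,\mu_t,x_t,t)$.

\begin{assumption}[Tracking controller]\label{as:pi}
For each $t$, the map $\pi(\cdot,\cdot,\cdot,t)$ is $C^2$, and
$\pi(\alpha,\mu,\alpha,t)=\mu$ for all $\alpha\in\R^n$, $\mu\in\R^m$.
\end{assumption}

The operator $\pro$ is a finite composition of $C^2$ maps, and induction on $t$
gives $\pro(\eta)=\eta$ for $\eta\in\Tr$. Following \cite{hauser}, we set
$g\coloneqq\ell\circ\pro$. Thus $g$ is $C^2$ on $\R^s$ and equals $\ell$ on $\Tr$.

A \emph{linear model} is a list $\Theta$ of matrices
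$\Theta_t=[A_t\ \ B_t]\in\R^{n\times(n+m)}$, $t=0,\ldots,T-1$. We denote by
$\zeta(\eta,\Theta)$ the unique solution of the LQ problem
\begin{equation}\label{eq:lq}
\begin{split}
\min_{\zeta=(\Delta\bx,\Delta\bu)}\quad&
\tfrac12\zeta^\top\nabla^2\ell(\eta)\zeta+\nabla\ell(\eta)^\top\zeta\\
\text{subj. to}\quad&
\Delta x_{t+1}=A_t\Delta x_t+B_t\Delta u_t,\qquad \Delta x_0=0.
\end{split}
\end{equation}
The exact model $\Theta(\eta)$ along a trajectory $\eta$ consists of the Jacobians
$\Theta_t(\eta)=f'(x_t,u_t)$. We abbreviate
$\zeta(\eta)\coloneqq\zeta(\eta,\Theta(\eta))$. With stepsize $\gamma$, model-based
\texttt{PRONTO} is the iteration $\eta\mapsto\pro(\eta+\gamma\zeta(\eta))$.

\section{Data-driven PRONTO}\label{sec:algorithm}

\subsection{The algorithm}

One iteration of \cite[Algorithm~2]{bsn} takes the current trajectory
$\eta=(\bx,\bu)=\eta^k$ to $\eta^+=\eta^{k+1}$ as follows.

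\paragraph*{\textbf{Step L1}: Experiments}
For $i=1,\ldots,L$, choose dithers $d^i_{x,t}\in\R^n$, $d^i_{u,t}\in\R^m$ and run
\begin{equation}\label{eq:exp}
\begin{split}
\hat u^i_t&=\pi(x_t+d^i_{x,t},\,u_t+d^i_{u,t},\,\hat x^i_t,\,t),\\
\hat x^i_{t+1}&=f(\hat x^i_t,\hat u^i_t),\qquad \hat x^i_0=\xinit+d^i_{x,0}.
\end{split}
\end{equation}

\paragraph*{\textbf{Step L2}: Identification}
Let $D_t\in\R^{(n+m)\times L}$ have columns $(\hat x^i_t-x_t,\ \hat u^i_t-u_t)$, and
let $D_t^+\in\R^{n\times L}$ have columns $\hat x^i_{t+1}-x_{t+1}$. The estimated
model is
\begin{equation}\label{eq:ls}
\hat\Theta_t=D_t^+D_t^\dagger,\qquad t=0,\ldots,T-1.
\end{equation}

\paragraph*{\textbf{Steps O1--O3}: Descent and projection}
Compute
\begin{equation}\label{eq:update}
\hat\zeta=\zeta(\eta,\hat\Theta),\qquad \eta^+=\pro(\eta+\gamma\hat\zeta).
\end{equation}

\begin{assumption}[Well-conditioned data]\label{as:data}
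There are $c,M>0$ with the following property. For all $\delta_x,\delta_u>0$ and
$\eta\in\Ball_c(\eta^\star)\cap\Tr$, one can choose $L\ge n+m$ and dithers such that,
for all $i$ and $t$,
\begin{equation}\label{eq:adm}
\|d^i_{x,t}\|\le\delta_x,\qquad \|d^i_{u,t}\|\le\delta_u,\qquad
\kappa(D_tD_t^\top)\le M.
\end{equation}
\end{assumption}

\begin{remark}[On conditioning]\label{rem:M}
As in the analysis of \cite[Sec.~IV]{bsn}, a single constant $M$ serves for all
trajectories and dither amplitudes. Full rank alone would not suffice
(Section~\ref{ex:M}).
\end{remark}

\subsection{Main result}

\begin{theorem}[cf.\ {\cite[Thm.~1]{bsn}}]\label{thm:main}
Let $\eta^\star$ be an isolated local minimum as in Definition~\ref{def:isolated},
and let Assumptions~\ref{as:smooth}--\ref{as:data} hold. There exist
$\gamma^\star,\bar\delta_x,\bar\delta_u,\rho>0$ and a continuous function
$b:\R_{\ge0}^2\to\R_{\ge0}$, strictly increasing in each argument and with
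$b(0,0)=0$, for which the following is true. Suppose that
\[
\gamma\in(0,\gamma^\star],\qquad \delta_x\in(0,\bar\delta_x),\qquad
\delta_u\in(0,\bar\delta_u),\qquad \eta^0\in\Ball_\rho(\eta^\star)\cap\Tr,
\]
and that each iteration uses dithers satisfying \eqref{eq:adm}. Then all iterates
lie in $\Ball_c(\eta^\star)\cap\Tr$, where such dithers exist, and
\begin{equation}\label{eq:main}
\|\eta^k-\eta^\star\|\le b(\delta_x,\delta_u)\qquad
\forall k\ge N\coloneqq\left\lceil\frac{1}{\gamma(\delta_x+\delta_u)}\right\rceil.
\end{equation}
\end{theorem}

\begin{remark}[On the entry time]\label{rem:N}
The statement printed in \cite{bsn} introduces $N$ before $\gamma,\delta_x,\delta_u$
and does not ask $b$ to be continuous. That form also follows from
Theorem~\ref{thm:main}: take $N=0$ and replace $b$ by $c+b$ away from the origin. If
the bound is to tend to zero with the dither, then $N$ must in general depend on
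these parameters (Section~\ref{ex:N}). It does so in the original proof as well,
where $N$ is supplied by \cite[Lemma~2]{bsn} after the stepsize and the error level
are fixed.
\end{remark}

\section{Algorithm Analysis}\label{sec:analysis}

Write $\delta\coloneqq\delta_x+\delta_u$. We show that one iteration lowers the cost
by a multiple of $\gamma\|\zeta(\eta)\|^2$, up to an error of order $\gamma\delta$.
The theorem then reduces to a scalar recursion.

\subsection{Error in the descent direction}

The feasible points of \eqref{eq:lq} are the vectors $Z(\Theta)\Delta\bu$, where the
matrix $Z(\Theta)\in\R^{s\times mT}$ is obtained by unrolling the linear recursion.
It is polynomial in $\Theta$, and it is injective because its last $mT$ rows form
the identity. Minimizing over $\Delta\bu$ gives, for every linear model,
\begin{equation}\label{eq:closed}
\zeta(\eta,\Theta)=-Z\big(Z^\top\nabla^2\ell(\eta)Z\big)^{-1}Z^\top\nabla\ell(\eta),
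\qquad Z=Z(\Theta).
\end{equation}
Differentiating \eqref{eq:dyn} along $\eta=\Phi(\bu)$ shows that
$\Phi'(\bu)=Z(\Theta(\eta))$. Since $J=\ell\circ\Phi=g\circ\Phi$, the chain rule gives
\begin{equation}\label{eq:chain}
\nabla J(\bu)=Z^\top\nabla\ell(\eta)=Z^\top\nabla g(\eta),\qquad Z=Z(\Theta(\eta)).
\end{equation}
By \eqref{eq:closed} and \eqref{eq:chain}, $\zeta(\eta)$ is continuous on $\Tr$ and
vanishes exactly at the stationary trajectories.

Fix $r\in(0,c)$ so small that, within $\Ball_{2r}(\eta^\star)\cap\Tr$, the trajectory
$\eta^\star$ minimizes $\ell$ and is the only stationary one. We work on the compact
set
\[
\cS\coloneqq\{\eta\in\Tr:\|\eta-\eta^\star\|\le r\}.
\]
All constants below depend only on the problem data, $\pi$, $\cS$ and $M$.

\begin{lemma}\label{lem:error}
Under Assumptions~\ref{as:smooth}--\ref{as:data}, there is $C_1>0$ such that, for
all $\eta\in\cS$ and all dithers satisfying \eqref{eq:adm} with $\delta\le1$,
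\begin{equation}\label{eq:error}
\|\hat\zeta-\zeta(\eta)\|\le C_1\delta.
\end{equation}
\end{lemma}

See Appendix~\ref{app:error} for the proof.

\subsection{Decrease of the cost}

Choose $a>0$ such that $\nabla^2\ell\ge2aI$ on $\cS$, and define
\[
V(\eta)\coloneqq\ell(\eta)-\ell(\eta^\star),\qquad
W(\eta)\coloneqq a\|\zeta(\eta)\|^2.
\]
On $\cS$, both functions are continuous and nonnegative, and $\eta^\star$ is the only
zero of each. For $V$, this holds because a zero in $\cS$ is a local minimum of
\eqref{eq:ocp}, hence stationary.

\begin{lemma}\label{lem:descent}
Under Assumptions~\ref{as:smooth}--\ref{as:data}, there are $\gamma^\star\in(0,1]$
and $C\ge1$ such that, for all $\gamma\in(0,\gamma^\star]$, all $\eta\in\cS$ and all
dithers satisfying \eqref{eq:adm} with $\delta\le1$, we have
$\|\eta^+-\eta\|\le r/2$ and
\begin{equation}\label{eq:descent}
V(\eta^+)\le V(\eta)-\gamma W(\eta)+C\gamma\delta.
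\end{equation}
\end{lemma}

See Appendix~\ref{app:descent} for the proof.

\subsection{Proof of Theorem~\ref{thm:main}}

Take $\gamma^\star$ and $C$ from Lemma~\ref{lem:descent}. \textbf{Step I)} compares
$V$, $W$ and the distance to $\eta^\star$. \textbf{Step II)} removes $W$ from
\eqref{eq:descent}. \textbf{Step III)} iterates the resulting inequality.

\paragraph*{I) A comparison function}
For $\epsilon\ge0$, let
\[
\sigma_0(\epsilon)\coloneqq\max\big\{V(\eta)+\|\eta-\eta^\star\|:\
\eta\in\cS,\ \min\{V(\eta),W(\eta)\}\le\epsilon\big\}.
\]
This function is nondecreasing. It tends to $\sigma_0(0)=0$ as $\epsilon\to0$,
because $\min\{V,W\}$ is bounded away from zero on the part of $\cS$ outside any
neighbourhood of $\eta^\star$. Averaging yields a continuous, strictly increasing
majorant $\sigma(\epsilon)\coloneqq\epsilon+\int_1^2\sigma_0(\tau\epsilon)\,d\tau$
with $\sigma(0)=0$. (For continuity at $\epsilon>0$, write the integral as
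$\epsilon^{-1}\int_\epsilon^{2\epsilon}\sigma_0$.) By construction,
\begin{equation}\label{eq:compare}
V(\eta)\le\sigma(W(\eta)),\qquad \|\eta-\eta^\star\|\le\sigma(V(\eta))
\qquad\forall\eta\in\cS.
\end{equation}

\paragraph*{II) A scalar recursion}
Let $\omega(\delta)\coloneqq\sigma(2C\delta)+C\delta$, and consider an iteration as in
Lemma~\ref{lem:descent}. If $W(\eta)\ge2C\delta$, then \eqref{eq:descent} and $C\ge1$
give $V(\eta^+)\le V(\eta)-\gamma\delta$. Otherwise $V(\eta)\le\sigma(2C\delta)$ by
\eqref{eq:compare}, and \eqref{eq:descent} with $\gamma\le1$ gives
$V(\eta^+)\le\omega(\delta)$. In both cases,
\begin{equation}\label{eq:recursion}
V(\eta^+)\le\max\{V(\eta)-\gamma\delta,\ \omega(\delta)\}.
\end{equation}

\paragraph*{III) Induction on the iterations}
Choose $\nu\in(0,1]$ with $\sigma(\nu)\le r/2$. Then choose $\rho\in(0,r]$ such that
$V\le\nu$ on $\Ball_\rho(\eta^\star)\cap\Tr$, and
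$\bar\delta_x,\bar\delta_u\in(0,1/2]$ such that
$\omega(\bar\delta_x+\bar\delta_u)\le\nu$. We claim that, for all $k\ge0$,
\begin{equation}\label{eq:induction}
\eta^k\in\cS,\qquad V(\eta^k)\le\max\{\nu-k\gamma\delta,\ \omega(\delta)\}.
\end{equation}
The case $k=0$ follows from the choice of $\rho$. If the claim holds at $k$, then
$V(\eta^k)\le\nu$, so $\|\eta^k-\eta^\star\|\le r/2$ by \eqref{eq:compare}. The next
iterate is a trajectory within $r/2$ of $\eta^k$, so it lies in $\cS$. The bound on
$V(\eta^{k+1})$ follows from \eqref{eq:recursion}. This proves \eqref{eq:induction},
and in particular all iterates lie in $\Ball_c(\eta^\star)\cap\Tr$.

For $k\ge N$ we have $\nu-k\gamma\delta\le0$. Hence \eqref{eq:compare} and
\eqref{eq:induction} give
\[
\|\eta^k-\eta^\star\|\le b(\delta_x,\delta_u)\coloneqq
\sigma\big(\omega(\delta_x+\delta_u)\big).
\]
Since $\sigma$ and $\omega$ are continuous, strictly increasing and vanish at zero,
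$b$ has the stated properties. \done

\section{Examples}\label{sec:examples}

The following examples justify Remarks~\ref{rem:isolated}--\ref{rem:N}. In all of
them, $n=m=T=1$, $\xinit=0$, $\pi(\alpha,\mu,x,t)=\mu$ and
$\ell=x_0^2+u_0^2+x_1^2$. The columns of $D_0$ are then the dither pairs
$(d^i_{x,0},d^i_{u,0})$. The pairs $(h,0)$, $(0,h)$ with small $h>0$ show that
Assumption~\ref{as:data} holds for any $M\ge1$. Writing $u=u_0$ and
$\hat\Theta_0=[\hat A\ \ \hat B]$, the update \eqref{eq:update} becomes
\begin{equation}\label{eq:scalar}
u^+=u-\gamma\,\frac{u+\hat B f(0,u)}{1+\hat B^2}.
\end{equation}
The minimum under consideration is always $u^\star=0$.

\subsection{Dependence of the entry time on the parameters}\label{ex:N}

Let $f(x,u)=u$. The identification is exact, and $u^k=(1-\gamma)^ku^0$. Fix
$u^0\ne0$, and suppose that $b$ tends to zero with the dither. For fixed
$\gamma\in(0,1)$, no single $N$ gives $|u^N|\le b(\delta_x,\delta_u)$ for all small
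dithers. For fixed dither bounds with $b(\delta_x,\delta_u)<|u^0|$, no single $N$
does so for all small $\gamma$.

\subsection{Full-rank data without uniform conditioning}\label{ex:M}

Let $f(x,u)=1+x^2$, so that $J(u)=1+u^2$. The dither pairs $(h,0)$ and $(-h,2h^2)$
give an invertible $D_0$ and $D_0^+=[h^2\ \ h^2]$. Therefore $\hat A=h$ and
$\hat B=1$. By \eqref{eq:scalar}, $u^k\to-1$ for every $\gamma\in(0,1]$, however
small $h>0$ is.

\subsection{Degenerate minima}\label{ex:isolated}

Let $f(x,u)=\varphi(u)$, where $\varphi$ is $C^2$ and equals $\sqrt{1-u^2+\psi(u)}$
near zero. Then $J=1+\psi$ near zero, and the numerator in \eqref{eq:scalar} equals
$\psi'(u)/2$ whenever $\hat B=\varphi'(u)$.

For $\psi(u)=u^4$, Theorem~\ref{thm:main} applies. The model-based iteration is
$u^+=u+O(u^3)$, which is not exponentially stable. An argument through exponential
stability therefore cannot cover this case.

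For $\psi(u)=\int_0^u v^3\sin^2(1/v)\,dv$, the function $J$ is strictly monotone on
each side of zero. So zero is the only local minimum nearby, although stationary
points accumulate at it. Since $\varphi''(0)=-1$, there are arbitrarily small
stationary points $\bar u>0$ with $\varphi''(\bar u)\ne0$. At such a point, use the
dither pairs $(h,0)$, $(0,h)$, $(0,-\tau h)$ with $\tau\in[1/2,2]$. Then
$\kappa(D_0D_0^\top)=1+\tau^2\le5$, and Taylor's formula gives
\[
\hat B-\varphi'(\bar u)=\frac{1-\tau^3}{2(1+\tau^2)}\,\varphi''(\bar u)\,h+o(h).
\]
For every small $h>0$, the left side is continuous in $\tau$ and has opposite signs
at $\tau=1/2$ and $\tau=2$. It thus vanishes for some $\tau$. With these dithers, the
algorithm started at $\bar u$ never moves. Hence no bound that tends to zero with the
dither can hold for all initial trajectories near the minimum.

\section{Conclusions}\label{sec:conclusions}

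Under Assumptions~\ref{as:smooth}--\ref{as:data}, local practical convergence of
\alg{} to a minimum that is isolated among stationary trajectories follows from the
single inequality \eqref{eq:descent}. Measuring progress by the cost removes the
separate stability analysis of the model-based method, and the explicit formula
\eqref{eq:closed} replaces the sensitivity theory for the LQ problem.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:error}}\label{app:error}

Let $d$ stack the dithers of one experiment, so that $\|d\|\le\sqrt T\,\delta$. The
outcome of \eqref{eq:exp} is a $C^2$ function of
$(\eta,d)\in\R^s\times\R^{(n+m)T}$, hence Lipschitz on bounded sets. For $\eta\in\cS$
and $d=0$, it equals $\pro(\eta)=\eta$. Thus every column $z$ of $D_t$ satisfies
$\|z\|\le K_1\delta$ for a constant $K_1$.

Write $D_t^+=\Theta_t(\eta)D_t+E_t$. The column of $E_t$ corresponding to $z$ is the
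remainder of the first-order Taylor expansion of $f$ at $(x_t,u_t)$ with increment
$z$. The second derivatives of $f$ are bounded on bounded sets, so this column has
norm at most $K_2\|z\|^2\le K_1K_2\delta\|z\|$ for a constant $K_2$. Summing squares
over the columns, we obtain
\[
\|E_t\|\le\|E_t\|_F\le K_1K_2\,\delta\,\|D_t\|_F
\le K_1K_2\sqrt{n+m}\;\delta\,\|D_t\|.
\]
By \eqref{eq:adm}, $D_tD_t^\dagger=I$ and $\|D_t\|\|D_t^\dagger\|\le\sqrt M$.
Consequently,
\begin{equation}\label{eq:model}
\|\hat\Theta_t-\Theta_t(\eta)\|=\|E_tD_t^\dagger\|
\le K_1K_2\sqrt{(n+m)M}\;\delta .
\end{equation}

In particular, $\Theta(\eta)$ and $\hat\Theta$ lie in a fixed closed ball
$\mathcal B$ of linear models. Formula \eqref{eq:closed} is rational in the entries
of $\Theta$, $\nabla\ell(\eta)$ and $\nabla^2\ell(\eta)$, with denominator
$\det(Z^\top\nabla^2\ell(\eta)Z)>0$. Its derivative with respect to $\Theta$ is
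therefore continuous in $(\eta,\Theta)$, and so bounded on $\cS\times\mathcal B$. The
mean value inequality and \eqref{eq:model} give \eqref{eq:error}. \done

\subsection{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

Write $\zeta=\zeta(\eta)$. By compactness of $\cS$ and Lemma~\ref{lem:error}, there
is a constant $R>0$ with $\|\zeta\|,\|\hat\zeta\|\le R$. For $\gamma\le1$, the points
$\eta$, $\eta+\gamma\zeta$ and $\eta+\gamma\hat\zeta$ lie in the closed ball of radius
$r+R$ about $\eta^\star$. Let $K>0$ be a common Lipschitz constant of $\pro$, $g$ and
$\nabla g$ on that ball. Then
\[
\|\eta^+-\eta\|=\|\pro(\eta+\gamma\hat\zeta)-\pro(\eta)\|\le KR\gamma.
\]
Since $\zeta$ is in the range of $Z(\Theta(\eta))$, equations \eqref{eq:chain} and
\eqref{eq:closed} give, in turn,
\[
\nabla g(\eta)^\top\zeta=\nabla\ell(\eta)^\top\zeta
=-\zeta^\top\nabla^2\ell(\eta)\zeta\le-2a\|\zeta\|^2.
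\]
Using Lemma~\ref{lem:error}, Taylor's formula and $g(\eta)=\ell(\eta)$, we conclude
that
\begin{align*}
\ell(\eta^+)=g(\eta+\gamma\hat\zeta)
&\le g(\eta+\gamma\zeta)+KC_1\gamma\delta\\
&\le\ell(\eta)-\gamma\Big(2a-\frac{K\gamma}{2}\Big)\|\zeta\|^2+KC_1\gamma\delta.
\end{align*}
Both assertions follow with $\gamma^\star=\min\{1,\ 2a/K,\ r/(2KR)\}$ and
$C=\max\{1,KC_1\}$. \done

\end{document}
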